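# Inertial Bregman Proximal Gradient at the Boundary: Convergence of Multipliers and Activity Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Inertial Bregman Proximal Gradient method (IBPG), with constant parameters and a barrier kernel, for minimizing $F+G$ over the nonnegative orthant. We consider runs that converge to a boundary point, where the Lagrange multiplier need not be unique. We prove that the multipliers generated by the method converge, without averaging, in three settings.

1. If $G$ is polyhedral, $F$ is $C^1$ near the limit and the kernel is the Shannon entropy, they converge to the nucleolus of the multiplier set. This requires no convexity of $F$, no growth condition and no nondegeneracy.
2. For the same $F$ and $G$, with a power kernel and under strict complementarity, they converge to the maximizer of a power mean.
3. For the Burg entropy, with $F$ convex and $C^2$, the usual stepsize bound and strict complementarity, they converge to the analytic center for an arbitrary closed convex $G$.

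We deduce exact decay rates for the vanishing coordinates. For polyhedral $G$, locally Lipschitz $\nabla F$ and almost every linear perturbation, we determine exactly which manifold is identified in finite time. It depends on the kernel and can differ from the active manifold of the limit, even at a nondegenerate minimizer. With the Shannon entropy and a partly smooth $G$ that is not polyhedral, the multipliers can fail to converge.

## 1 Introduction

### 1.1 Problem statement

Consider the problem
$$\min_{x\in\mathbb R^n_+}\ \Phi(x):=F(x)+G(x),\tag{$\mathcal P$}$$
and a kernel $\psi(x)=\sum_i\theta(x_i)$ indexed by $\alpha\in\,]0,\infty]$, where
$$\theta'(t)=-t^{-1/\alpha}\quad(\alpha<\infty),\qquad \theta'(t)=\log t\quad(\alpha=\infty).$$
The case $\alpha=\infty$ is the Shannon entropy. The others are the power kernels, and $\alpha=1$ is the Burg entropy.

With a constant inertial parameter $a\in\,]0,1]$ and $c:=(1-a)^2$, the scheme of Godeme [10] takes the following form.

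> **Algorithm 1 (IBPG).** Parameters: $\gamma>0$ and $c\in[0,1[$. Initialization: $x_{-1},x_0\in\mathbb R^n_{++}$. For $k=0,1,\dots$
> $$\begin{aligned}&y_k=(1-c)x_k+c\,x_{k-1},\\ &\nabla\psi(x_{k+1})=\nabla\psi(y_k)-\gamma s_{k+1},\\ &s_{k+1}=\nabla F(y_k)+v_{k+1},\qquad v_{k+1}\in\partial G(x_{k+1}).\end{aligned}$$

A *run* is a sequence in $\mathbb R^n_{++}$ satisfying these relations, and the vectors $s_k$ are its *multipliers*. For $c=0$ this is the Bregman proximal gradient method [3]. The following premise is in force throughout.

**Premise A.**

- (A.1) $G$ is proper, closed and convex, and $\operatorname{dom}G$ meets $\mathbb R^n_{++}$.
- (A.2) The run converges to a point $x_\star$ on the boundary of $\mathbb R^n_+$.
- (A.3) $F$ is $C^1$ on a neighborhood of $x_\star$ in $\mathbb R^n$.

In [10] the kernel is smooth on all of $\mathbb R^n$. Convergence of $x_k$ then forces $s_k\to0$, hence $v_k\to-\nabla F(x_\star)$, and identification follows from partial smoothness and nondegeneracy. A remark in [10, Section 3.1] suggests that the results of that paper extend to barrier kernels.

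At a boundary point, however, $\nabla\psi$ blows up, and convergence of $x_k$ no longer implies convergence of $s_k$. There may also be a continuum of candidate limits, for example when $G$ is the total variation and the solution has a zero background. We ask whether the method selects one of them, and which manifold it then identifies.

### 1.2 Prior work

**Activity identification.** Hare and Lewis [11] showed that the active manifold of a partly smooth function [14] is identified when the subgradients converge to a relative interior point of the subdifferential. This underlies the analysis of forward–backward methods in [15] and of IBPG in [10]. Degenerate limits are treated in [9, 17]. These results require subgradients that converge to a given vector or stay close to it.

**Barrier kernels.** Convergence of the iterates is studied in [3, 4], and rates in [2, 5]. In particular, [2] shows how rates at the boundary depend on the kernel for smooth problems with linear constraints. For transport problems with a linear cost, [7] identifies the variables that end at their bounds. These works do not determine which manifold of a nonsmooth regularizer the iterates reach.

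**Convergence of multipliers.** The classical results concern averages. Tseng and Bertsekas [21] prove an ergodic result for the exponential multiplier method. For the Bregman proximal point method on linearly constrained convex problems, Iusem and Monteiro [12] show that averaged multipliers converge to a center of the dual optimal set. The same centers arise as limits of continuous trajectories in linear programming [1, 6]. They are also known as the nucleolus [18] and as fair allocations [16]. Convergence of averages is not enough for identification. To our knowledge, convergence of the multipliers themselves was not known in the generality considered here.

**Borrowed ideas.** The sign argument in Lemma A.2 adapts the one behind the bound on scaled projections [19]. The potential in Appendix C is analogous to that of gradient scheduling [20]. The comparison in Lemma B.2 is related to Kohlberg's criterion [13].

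### 1.3 Contributions

**Convergence of the multipliers.** Theorems 3.1–3.3 establish convergence in the three settings listed in the abstract, for every $c\in[0,1[$. They also give the asymptotics of each vanishing coordinate. The triangle scaling property is not used.

**Finite activity identification.** In these settings, the limiting multiplier replaces the zero residual in the identification criterion. For polyhedral $G$, locally Lipschitz $\nabla F$ and generic linear perturbations, it determines the identified manifold exactly (Theorem 4.1).

**Local linear convergence.** For the Shannon entropy and polyhedral $G$, we obtain an explicit linear rate under nondegeneracy and a second-order condition (Theorem 4.2).

**Limits of the theory.** Example 5.1 is a nondegenerate problem on which three kernels identify three different manifolds. Thus the identification result of [10] does not carry over unchanged. Example 5.3 shows that partial smoothness cannot replace polyhedrality in Theorem 3.1.

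### 1.4 Paper organization

Section 2 fixes the notation. Sections 3 and 4 state the results, and Section 5 gives examples. The theorems are proved in the appendices.

## 2 Preliminaries

### 2.1 Notations

Set $I=\{i:x_{\star,i}=0\}$, $J=\{1,\dots,n\}\setminus I$ and $N=|I|\ge1$. We identify $\mathbb R^I$ with the vectors that vanish on $J$, and likewise for $\mathbb R^J$. Products, quotients and scalar functions of vectors act coordinatewise, and $\langle s,x\rangle_A=\sum_{i\in A}s_ix_i$.

For $s\in\mathbb R^I$, the vector $s^\uparrow$ lists its $N$ entries in increasing order. The lexicographic order is $\le_{\rm lex}$. For a convex set $D$, $\operatorname{ri}D$ is its relative interior and $\operatorname{par}D$ is the linear space parallel to it. The letter $C$ denotes constants independent of $k$.

For $\eta\ge0$, let $\rho(\eta)$ be the largest root of
$$\rho^2=\eta\big((1-c)\rho+c\big).$$
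The function $\rho$ is increasing and $\rho(1)=1$. If $c=0$, then $\rho(\eta)=\eta$.

### 2.2 General definitions

Define
$$Q=\big(\nabla F(x_\star)+\partial G(x_\star)\big)\cap\mathbb R^I,\qquad S=Q\cap\mathbb R^I_+ .$$
Then $S$ is the set of Lagrange multipliers of $(\mathcal P)$ at $x_\star$. A vector $s\in\mathbb R^I$ belongs to $Q$ if and only if
$$\langle s,z\rangle\le G(z)-G(x_\star)+\langle\nabla F(x_\star),z-x_\star\rangle\qquad\forall z\in\operatorname{dom}G.\tag{2.1}$$
Taking $z>0$ shows that $\{s\in Q:\min_{i\in I}s_i\ge t\}$ is compact for every $t$.

**Definition 2.1.** *Strict complementarity* and *nondegeneracy* are, respectively, the conditions
$$Q\cap\mathbb R^I_{++}\ne\emptyset,\tag{SC}$$
$$\big(\nabla F(x_\star)+\operatorname{ri}\partial G(x_\star)\big)\cap\mathbb R^I_{++}\ne\emptyset.\tag{ND}$$

Condition (ND) is the usual nondegeneracy condition for the constrained problem, and it implies (SC).

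**Definition 2.2 (Center).** The *center* $\hat s$ is defined as follows.

- If $\alpha=\infty$ and $Q\neq\emptyset$, it is the *nucleolus* of $Q$: the unique point of $Q$ for which $s^\uparrow$ is lexicographically maximal [18].
- If $\alpha<\infty$ and (SC) holds, it is the maximizer over $S$ of the power mean
$$\mathsf M(s)=\Big(\tfrac1N\sum_{i\in I}s_i^{1-\alpha}\Big)^{1/(1-\alpha)}.$$
For $\alpha=1$, $\mathsf M$ is the geometric mean and $\hat s$ is the *analytic center*.

We set $\hat v=\hat s-\nabla F(x_\star)\in\partial G(x_\star)$.

The mean $\mathsf M$ is concave, positively homogeneous and continuous on $\mathbb R^I_+$. It is an increasing function of a strictly concave separable sum with infinite slope at zero. Hence, under (SC), its maximizer is unique and lies in $\mathbb R^I_{++}$.

## 3 Convergence Analysis of the Multipliers

### 3.1 Polyhedral regularizers

A function is *polyhedral* if its epigraph is a convex polyhedron. This covers the $\ell_1$ and $\ell_\infty$ norms, anisotropic total variation, indicators of polyhedra, and their sums.

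**Theorem 3.1 (Shannon entropy).** *Let $\alpha=\infty$, let Premise A hold, and let $G$ be polyhedral. Then $S\ne\emptyset$, the multipliers $s_k$ converge to the nucleolus $\hat s\in S$, and*
$$\frac{x_{k+1,i}}{x_{k,i}}\longrightarrow\rho\big(e^{-\gamma\hat s_i}\big)\qquad(i\in I).$$

The proof is in Appendix B.

**Theorem 3.2 (Power kernels).** *Let $\alpha<\infty$, let Premise A hold, and let $G$ be polyhedral. Then $S\neq\emptyset$. If (SC) holds, then $s_k\to\hat s$ and*
$$k^\alpha x_{k,i}\longrightarrow\Big(\frac{1+c}{\gamma\hat s_i}\Big)^\alpha\qquad(i\in I).\tag{3.1}$$

The proof is in Appendix C.

### 3.2 General convex regularizers

**Theorem 3.3 (Burg entropy).** *Let $\alpha=1$, and let Premise A and (SC) hold. Suppose that $F$ is convex and $C^2$ on a ball around $x_\star$, and that $\gamma\nabla^2F\preceq\nabla^2\psi$ at the positive points of this ball. Then $s_k$ converges to the analytic center $\hat s$, and (3.1) holds.*

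The proof is in Appendix D. The Hessian inequality holds if $F$ is $L$-smooth relative to $\psi$ and $\gamma\le1/L$.

**Remark 3.4.**

- Given $x_\star$ and the kernel, the limit $\hat s$ does not depend on the stepsize, the inertia or the initialization.
- The proofs of Theorems 3.1 and 3.2 use $F$ only through $s_k-v_k\to\nabla F(x_\star)$. They therefore also apply to the Bregman proximal point method with a constant stepsize. Taking for $G$ the indicator of an affine space gives, for these kernels and under the stated hypotheses, the non-averaged counterpart of [12].
- Convergence of $x_k$ is a hypothesis here. We do not know whether (SC) can be removed from Theorem 3.2 by suitably redefining the center.

## 4 Local Convergence Analysis

### 4.1 Finite activity identification

For polyhedral $G$, the active manifold at a point $x$ is $\mathcal M_x=x+(\operatorname{par}\partial G(x))^\perp$. It is determined by the set $\partial G(x)$. Let $\hat D$ be the face of $\partial G(x_\star)$ that contains $\hat v$ in its relative interior, and set
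$$\hat{\mathcal M}=x_\star+(\operatorname{par}\hat D)^\perp\supset\mathcal M_{x_\star}.$$

**Theorem 4.1.**

1. *Assume the hypotheses of one of Theorems 3.1–3.3. If $G$ is $C^2$-partly smooth at $x_\star$ relative to $\mathcal M$ and $\hat v\in\operatorname{ri}\partial G(x_\star)$, then $x_k\in\mathcal M$ for all large $k$.*
2. *Under the hypotheses of Theorem 3.1, or of Theorem 3.2 with (SC), we have $\hat D\subset\partial G(x_k)$ and $x_k\in\hat{\mathcal M}$ for all large $k$.*
3. *Fix $\alpha\in\,]0,\infty]$. Let $G$ be polyhedral and satisfy (A.1), and let $\nabla F$ be locally Lipschitz on an open set $O$. For almost every $b\in\mathbb R^n$, the following holds with $F$ replaced by $F-\langle b,\cdot\rangle$. For all $\gamma$ and $c$, every run converging to a boundary point $x_\star\in O$ satisfies (ND) and $s_k\to\hat s$, and*
$$\partial G(x_k)=\hat D,\qquad\mathcal M_{x_k}=\hat{\mathcal M}\qquad\text{for all large }k.$$
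*In particular, such a run identifies $\mathcal M_{x_\star}$ if and only if $\hat v\in\operatorname{ri}\partial G(x_\star)$.*

In item 1, the hypotheses of Theorem 3.2 include (SC). The proof is in Appendix E.1.

### 4.2 Local linear convergence

Let $T=(\operatorname{par}\partial G(x_\star))^\perp\cap\mathbb R^J$. Let $H$ and $H_F$ be the symmetric operators on $T$ defined by the quadratic forms $\sum_{j\in J}d_j^2/x_{\star,j}$ and $\langle d,\nabla^2F(x_\star)d\rangle$.

**Theorem 4.2.** *Under the hypotheses of Theorem 3.1, suppose that (ND) holds, that $F$ is $C^2$ near $x_\star$, and that $0\prec\gamma H_F\preceq H$. Set*
$$\eta_I=e^{-\gamma\min_{i\in I}\hat s_i},\qquad \eta_T=1-\gamma\lambda_{\min}(H^{-1}H_F),$$
*with $\eta_T=0$ if $T=\{0\}$. Then*
$$\rho(\eta_I)\le\liminf_k\|x_k-x_\star\|^{1/k}\le\limsup_k\|x_k-x_\star\|^{1/k}\le\rho\big(\max\{\eta_I,\eta_T\}\big)<1.$$

The rate is exact when $\eta_I\ge\eta_T$. The proof is in Appendix E.2.

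## 5 Examples

**Example 5.1 (Three kernels, three manifolds).** On $\mathbb R^2_+$, take $F(x)=10x_1+15x_2$ and $G(x)=|x_1-2x_2|$. All multipliers lie in
$$S=\{(10+w,\,15-2w):|w|\le1\},$$
so every run converges to $x_\star=0$. Condition (ND) holds, and $\mathcal M_{x_\star}=\{x_1=2x_2\}$.

| Kernel | Value of $w$ at the center | Limit of $x_{k,1}/x_{k,2}$ | For all large $k$ |
|---|---|---|---|
| $\alpha=\infty$ | $1$ | $+\infty$ | $x_{k,1}>2x_{k,2}$ |
| $\alpha=2$ | $(15-10\sqrt2)/(2+\sqrt2)$ | $2$ | $x_{k,1}=2x_{k,2}$ |
| $\alpha=1$ | $-1$ | $17/9$ | $x_{k,1}<2x_{k,2}$ |

The limits come from Theorems 3.1 and 3.2, and the equality from Theorem 4.1. The last column is unchanged by small linear perturbations of $F$.

**Example 5.2 (Total variation).** Let $G(x)=\lambda\sum_{\{i,j\}\in E}|x_i-x_j|$ on a graph, in the setting of Theorem 4.1(2). Consider an edge $\{i,j\}\subset I$, across which $x_\star$ has no jump. If $\hat s_i\ne\hat s_j$, the decay rates give $x_{k,i}\ne x_{k,j}$ for all large $k$. Such a jump persists, for instance, whenever
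$$|\partial_iF(x_\star)-\partial_jF(x_\star)|>\lambda(\deg i+\deg j).$$

**Example 5.3 (Nonconvergent multipliers).** For small $t>0$, let
$$p(t)=\tfrac72+\tfrac12\sin\log\log\log(1/t),\qquad\varphi(t)=t^{p(t)}.$$
Since $t^2\varphi''/\varphi=p^2-p+o(1)$ as $t\downarrow0$, the function $\varphi$ extends to an even convex $C^2$ function on $\mathbb R$. Take $\alpha=\infty$, $c=0$ and
$$F(x)=x_1+5x_2,\qquad G(x)=4\max\{0,\varphi(x_1)-x_2\}.$$
Then $s_k\ge(1,1)$, so every run converges to $0$. The function $G$ is $C^2$-partly smooth at $0$ relative to the graph of $\varphi$, and (ND) holds.

Since $s_{k,1}\to1$, both $3$ and $4$ are cluster values of $p(x_{k,1})$. Suppose that $s_{k,2}\to\sigma$, so that $x_{k,2}=x_{k,1}^{\sigma+o(1)}$.

- If $\sigma<4$, then $x_{k,2}>\varphi(x_{k,1})$ infinitely often, and $s_{k,2}=5$ at those times.
- If $\sigma\ge4$, then $x_{k,2}<\varphi(x_{k,1})$ infinitely often, and $s_{k,2}=1$ at those times.

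Both cases are contradictory, so no run has convergent multipliers. With the Burg entropy, they converge on the same problem by Theorem 3.3.

## Appendix A. Toolbox

**Lemma A.1.** *Let positive numbers satisfy $X_{j+1}=\eta_j\big((1-c)X_j+cX_{j-1}\big)$.*

1. *If this holds for all $j\in\mathbb Z$ with $\eta_j\equiv\eta$, then $X_{j+1}/X_j\equiv\rho(\eta)$.*
2. *If it holds for $j\ge0$ with $\eta_j$ in a compact subset of $]0,\infty[$, then the ratios $X_{j+1}/X_j$ also stay in such a set. If moreover $\eta_j\to\eta$, they converge to $\rho(\eta)$.*

*Proof.* (1) This is clear if $c=0$. Otherwise the second characteristic root is negative and has modulus less than $\rho(\eta)$. If its mode were present, it would dominate as $j\to-\infty$, contradicting positivity.

(2) The ratios $r_j=X_j/X_{j-1}$ satisfy $r_{j+1}=\eta_j(1-c+c/r_j)$. This gives a positive lower bound, and then an upper bound. If $\eta_j\to\eta$, a diagonal extraction shows that each cluster value is a ratio of a positive two-sided solution. Apply (1). ∎

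A polyhedral $G$ has closed domain and finitely many distinct subdifferentials, which are nonempty on $\operatorname{dom}G$. For $x\in\operatorname{dom}G$ near $x_\star$, the set $\partial G(x)$ is the face of $\partial G(x_\star)$ exposed by $x-x_\star$. Define
$$Q(x)=\{q\in Q:\ q-\nabla F(x_\star)\in\partial G(x)\}.$$
There are finitely many such sets, and they are closed. Monotonicity of $\partial G$ and convexity of the sets $(\partial G)^{-1}(v)$ give
$$\langle q-q',x\rangle_I\ge0\qquad\forall q\in Q(x),\ q'\in Q,\tag{A.a}$$
$$Q(x_k)\cap Q(x_{k-1})\subset Q(y_k).\tag{A.b}$$

**Lemma A.2.** *Let $G$ be polyhedral and $\alpha\in\,]0,\infty]$. Then $(s_k)$ is bounded. If $s_k\to\bar s$ along a subsequence, then $\bar s\in Q(x_k)$ for all large $k$ in that subsequence. In particular, $Q\neq\emptyset$ and $\operatorname{dist}(s_k,Q(x_k))\to0$.*

*Proof.* Suppose that $\|s_{k+1}\|\to\infty$ along a subsequence. We may assume that $s_{k+1}/\|s_{k+1}\|\to b\neq0$, and that the set $\partial G(x_{k+1})$ and the sign pattern of $s_{k+1}$ are constant along it.

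Fix one of its indices $l\ge2$, put $d=x_{l+1}-y_l$, and choose $v'\in\partial G(y_l)$. Since $v_{k+1}\in\partial G(x_{l+1})$, we have $\langle v_{k+1}-v',d\rangle\ge0$, and hence $\langle b,d\rangle\ge0$. But $\theta'$ is increasing, so $d$ has the sign pattern of $-s_{k+1}$. Thus $b_id_i<0$ whenever $b_i\ne0$, a contradiction.

Next, $s_{k,J}\to0$ because $\theta'$ is continuous at $x_{\star,j}$ for $j\in J$. If $s_k\to\bar s$ along a subsequence, then $v_k\to\bar s-\nabla F(x_\star)$. Each of the finitely many subdifferentials either contains this limit or lies at positive distance from it. So the limit eventually belongs to $\partial G(x_k)\subset\partial G(x_\star)$. ∎

## Appendix B. Proof of Theorem 3.1

In this appendix and the next, vectors are restricted to $I$, except in the argument of $Q(\cdot)$. Set
$$u_k=-\log x_k,\qquad h(t)=-\log\rho(e^{-\gamma t}).$$
We have $\gamma t=\log\big((1-c)e^{h(t)}+ce^{2h(t)}\big)$. Hence $h$ is strictly increasing and concave, and $h(0)=0$.

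The coordinates of $x_k$ may have very different sizes, and their order may change with $k$. We first show that, at most times, coordinates of comparable size decay at a common speed. We then identify these speeds, and finally exclude the exceptional times.

### B.1 Limit orbits

By Lemmas A.1 and A.2, the states
$$\xi_k=\big(s_k,\ u_k-u_{k-1},\ (x_{k,i}/x_{k,i'})_{i,i'\in I}\big)$$
lie in a compact metrizable space, where the ratios take values in $[0,\infty]$. A *limit orbit* is a two-sided sequence $(\bar\xi_j)_{j\in\mathbb Z}$ such that $\xi_{k_l+j}\to\bar\xi_j$ for every $j$, along some $k_l\to\infty$. The set $\Omega$ of limit orbits is compact and shift-invariant. Write $\bar s_j$ for the first component of $\bar\xi_j$.

A limit orbit determines an ordered partition $\pi=(A_1,\dots,A_m)$ of $I$. Two indices share a block when their limiting ratio lies in $]0,\infty[$, and each block is infinitely larger than the next. The partition does not depend on $j$, because $u_k-u_{k-1}$ is bounded. The numbers
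$$\bar x_{j,i}=\lim_l\ x_{k_l+j,i}\big/\|x_{k_l,A_p}\|_1\qquad(i\in A_p)$$
are positive and satisfy
$$\bar x_{j+1}=e^{-\gamma\bar s_{j+1}}\big((1-c)\bar x_j+c\bar x_{j-1}\big).\tag{B.1}$$

Fix a compact convex set $P\subset Q$ containing $\hat s$ and all cluster points of $(s_k)$. Given $\pi$, put $P_1=P$ and, as long as $P_p\ne\emptyset$, define
$$t_p=\max_{q\in P_p}\min_{i\in A_p}q_i,\qquad P_{p+1}=\{q\in P_p:\ q_i=t_p\ \text{for all }i\in A_p\}.$$
If $\bar s_j\in P_p$, then
$$\langle\bar s_j-q,\bar x_j\rangle_{A_p}\ge0\qquad\forall q\in P_p.\tag{B.2}$$
Indeed, Lemma A.2 and (A.a) give $\langle\bar s_j-q,x_{k_l+j}\rangle\ge0$ for large $l$. The blocks before $A_p$ contribute exactly zero. Dividing by $\|x_{k_l,A_p}\|_1$ and passing to the limit removes the later blocks.

Call the orbit *steady* if $\bar s_j\in P_{m+1}$ for all $j$.

**Lemma B.1.** *Every shift-invariant probability measure $\mu$ on $\Omega$ is concentrated on steady orbits.*

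*Proof.* Work on the invariant Borel set of orbits with a given partition $\pi$. We show by induction on $p$ that, almost everywhere on this set, $\bar s_j\in P_p$ for all $j$. This is clear for $p=1$.

Assume it for $p$, and restrict all vectors to $A_p$. Put
$$e_j=\gamma(\bar s_j-t_p\mathbf 1),\qquad X_j=e^{jh(t_p)}\bar x_j.$$
By (B.1) and the definition of $h$, there is $c'\in[0,1[$ such that
$$\exp(e_{j+1})X_{j+1}=(1-c')X_j+c'X_{j-1}.\tag{B.3}$$
Apply (B.2) to a point $q$ attaining $t_p$. This gives $\langle e_j,X_j\rangle\ge0$. By the minimax theorem, there is also a probability vector $\omega$ with $\langle\omega,q\rangle\le t_p$ on $P_p$, so $\langle\omega,e_j\rangle\le0$.

Taking logarithms in (B.3) and using concavity, we obtain
$$\langle\omega,\log X_{j+1}\rangle\ge(1-c')\langle\omega,\log X_j\rangle+c'\langle\omega,\log X_{j-1}\rangle.$$
Hence $\inf_{j\ge0}\|X_j\|_1>0$.

Let $E(t)=\exp(t)-1-t$ and $L_j=\|X_j\|_1+c'\|X_{j-1}\|_1$. Summing the coordinates of (B.3) gives
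$$L_{j+1}+\langle X_{j+1},E(e_{j+1})\rangle\le L_j.$$
Therefore $f_j:=\langle X_j,E(e_j)\rangle/\|X_j\|_1\to0$ as $j\to+\infty$.

The functions $f_j$ are the shifts of a bounded nonnegative Borel function $f_0$. Invariance and dominated convergence give $\int f_0\,d\mu=0$. Thus, almost everywhere, $f_j=0$ for all $j$. Since $X_j>0$, this means $e_j=0$, that is, $\bar s_j\in P_{p+1}$. ∎

Let $\Pi$ be the finite set of partitions of steady orbits. For $\pi\in\Pi$, let $q^\pi\in Q$ be the vector equal to $t_p$ on $A_p$, and let $\tau^\pi$ list its entries in block order.

**Lemma B.2.** *We have $\tau^\pi\ge_{\rm lex}\hat s^\uparrow$, with strict inequality if $q^\pi\ne\hat s$.*

*Proof.* The vector $\hat s^\uparrow$ is the lexicographically smallest listing of $\hat s$. This settles the case $q^\pi=\hat s$.

Otherwise, let $A_p$ be the first block on which the two vectors differ. Then $\hat s\in P_p$. By (B.2) and $\bar x_0>0$, some $i\in A_p$ satisfies $\hat s_i<t_p$. List $\hat s$ in block order, starting the block $A_p$ with this index. The result is lexicographically smaller than $\tau^\pi$. ∎

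### B.2 Convergence in mean

**Lemma B.3.** *We have $K^{-1}\sum_{k\le K}\|s_k-\hat s\|\to0$ and $u_K/K\to h(\hat s)$.*

*Proof.* Put
$$\zeta_k=\big(s_k,\ u_k-u_{k-1},\ u_k^\uparrow-u_{k-1}^\uparrow\big),\qquad Z=\big\{(q^\pi,h(q^\pi),h(\tau^\pi)):\pi\in\Pi\big\}.$$
If $k_l$ generates a steady orbit, then $\zeta_{k_l}$ converges to the corresponding point of $Z$. For the second component, use (B.1) and Lemma A.1(1). For the third, note that the gaps between blocks tend to infinity, while all coordinates in $A_p$ increase by $h(t_p)+o(1)$.

We claim that $\mathcal K=\{k:\operatorname{dist}(\zeta_k,Z)\ge\delta\}$ has density zero for each $\delta>0$. Suppose that its upper density is $d>0$. Extend $(\xi_k)$ to $k\le0$ by a constant, and form the empirical measures of its first $K$ shifts, along horizons $K$ that realize $d$. A weak cluster point $\mu$ is invariant and is carried by $\Omega$.

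For each $k_0$, the portmanteau theorem gives mass at least $d$ to the closure of the shifts indexed by $\mathcal K\cap[k_0,\infty[$. The decreasing intersection of these closures therefore has positive mass. By Lemma B.1, it contains a steady orbit. This orbit is generated by a subsequence of $\mathcal K$, a contradiction.

Now assign to each $k$ a partition in $\Pi$ whose point of $Z$ is nearest to $\zeta_k$. Take any subsequence of horizons along which the frequencies of these partitions converge, with limits $\beta_\pi$. By telescoping,
$$u_K/K\to U:=\sum_\pi\beta_\pi h(q^\pi),\qquad U^\uparrow=\sum_\pi\beta_\pi h(\tau^\pi).$$
The vector $q=\sum_\pi\beta_\pi q^\pi$ belongs to $Q$, and concavity gives $U\le h(q)$ coordinatewise. Hence
$$\sum_\pi\beta_\pi h(\tau^\pi)=U^\uparrow\le_{\rm lex}h(q^\uparrow)\le_{\rm lex}h(\hat s^\uparrow).$$
By Lemma B.2, this is possible only if $q^\pi=\hat s$ whenever $\beta_\pi>0$. Both assertions follow. ∎

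Since $u_K\to+\infty$ coordinatewise, we have $h(\hat s)\ge0$. Thus $\hat s\in S$.

### B.3 Convergence of the whole sequence

**Lemma B.4.** *Along any subsequence on which $\hat s\in Q(y_k)$, we have $s_{k+1}\to\hat s$.*

*Proof.* Suppose that $s_{k+1}\to\hat s+d$ along a further subsequence, with $d\ne0$. By Lemma A.2 and (A.a),
$$\langle d,x_{k+1}\rangle\ge0\ge\langle d,y_k\rangle$$
for large $k$. Let $t=\min\{\hat s_i:d_i\ne0\}$. Then
$$0\le\langle d,e^{\gamma t}x_{k+1}-y_k\rangle=\sum_{i:\,d_i\ne0}y_{k,i}\,d_i\big(e^{-\gamma(s_{k+1,i}-t)}-1\big).$$
If $\hat s_i=t$, the coefficient of $y_{k,i}$ tends to $d_i(e^{-\gamma d_i}-1)<0$. The other coefficients are bounded. Their terms are negligible, because $y_{k,i}=e^{-k(h(\hat s_i)+o(1))}$ by Lemma B.3. So the sum is eventually negative, a contradiction. ∎

By Lemmas B.4 and A.2, there is $k_0$ such that
$$k\ge k_0,\quad\hat s\in Q(y_k)\quad\Longrightarrow\quad\hat s\in Q(x_{k+1}).$$
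By Lemma B.3, $(s_{k-1},s_k)\to(\hat s,\hat s)$ along a subsequence. Hence $\hat s\in Q(x_{k-1})\cap Q(x_k)$ for some $k\ge k_0$. By (A.b) and induction, $\hat s\in Q(y_k)$ for all later $k$.

Lemma B.4 now gives $s_k\to\hat s$, and Lemma A.1(2) gives the limit of the ratios. ∎

## Appendix C. Proof of Theorem 3.2

**Step 1: an approximate recursion.** Write $u(x)=x^{-1/\alpha}$ and $u_k=u(x_k)$. Then $u_{k+1}=u(y_k)+\gamma s_{k+1}$. Since $s_k$ is bounded and $u(y_k)\to\infty$, we have $x_{k+1}/y_k\to\mathbf1$. Lemma A.1 gives $x_{k+1}/x_k\to\mathbf 1$.

By the mean value theorem, $u(y_k)=u_k-c_k(u_k-u_{k-1})$, with $c_k\to c$ coordinatewise. Since $c<1$, the increments $u_k-u_{k-1}$ are bounded.

Choose $q_k\in Q(x_k)$ with $q_k-s_k\to0$, and put $w_k=u_k+cu_{k-1}$. Then
$$w_{k+1}-w_k=\gamma q_{k+1}+o(1),\qquad w_k=(1+c+o(1))u_k.$$
Thus $w_k/(\gamma k)$ is bounded and its cluster points belong to $S$. In particular, $S\ne\emptyset$.

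**Step 2: the rate.** Assume (SC), so that $\hat s>0$. The vector $g_k=\nabla\mathsf M(w_{k+1})$ is a positive multiple of $x_{k+1}$, up to coordinatewise factors $1+o(1)$. By (A.a),
$$\langle g_k,q_{k+1}-\hat s\rangle\ge-o(1)\|g_k\|_1.$$
Also $\|g_k\|_1\le C\langle g_k,\hat s\rangle$. Concavity and homogeneity now give
$$\mathsf M(w_{k+1})-\mathsf M(w_k)\ge\langle g_k,w_{k+1}-w_k\rangle\ge(\gamma-o(1))\langle g_k,\hat s\rangle\ge(\gamma-o(1))\mathsf M(\hat s).$$
So every cluster point of $w_k/(\gamma k)$ maximizes $\mathsf M$ on $S$. Therefore $u_k/k\to\gamma\hat s/(1+c)$, which is (3.1).

**Step 3: the multipliers.** Define $\kappa_k$ by $\kappa_k^{-\alpha}=(1-c)k^{-\alpha}+c(k-1)^{-\alpha}$, so that $\kappa_k=k-c+o(1)$. Set $X_k=k^\alpha x_k$ and $Y_k=\kappa_k^\alpha y_k$. Then $Y_k$ is a convex combination of $X_k$ and $X_{k-1}$. With $d_k=q_{k+1}-\hat s$,
$$u(X_{k+1})-u(Y_k)=\frac{u(y_k)+\gamma s_{k+1}}{k+1}-\frac{u(y_k)}{\kappa_k}=\frac{\gamma d_k+o(1)}k.$$
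The sequences $X_k$ and $Y_k$ have the same positive limit. Hence
$$X_{k+1}-Y_k=-\frac{Wd_k+o(1)}k$$
for a fixed positive diagonal matrix $W$.

The function $\Gamma(x)=\sup_{q\in Q}\langle q-\hat s,x\rangle$ is convex, nonnegative and positively homogeneous. By (A.a), $\Gamma(X_{k+1})=\langle d_k,X_{k+1}\rangle$. Since $\langle d_k,Y_k\rangle\le\Gamma(Y_k)$, the numbers $\Gamma_k=\Gamma(X_k)$ satisfy
$$\Gamma_{k+1}\le\max\{\Gamma_k,\Gamma_{k-1}\}-\frac{\langle d_k,Wd_k\rangle+o(1)}k.\tag{C.1}$$

There are finitely many closed sets $Q(x)$. So there is $\delta>0$ such that $\|d_k\|<\delta$ implies $\hat s\in Q(x_{k+1})$, and hence $\Gamma_{k+1}=0$. Consequently, for some $\delta'>0$ and all large $k$,
$$\Gamma_{k+1}\le\big(\max\{\Gamma_k,\Gamma_{k-1}\}-\delta'/k\big)_+.$$
The harmonic series diverges, so $\Gamma_k=0$ for all large $k$. Then (C.1) gives $d_k\to0$. ∎

## Appendix D. Proof of Theorem 3.3

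Vectors now have all $n$ coordinates, and $\mathbf 1_I$ is the indicator vector of $I$. We discard finitely many iterations when needed. Set
$$u_k=1/x_k,\qquad w_k=u_k+cu_{k-1},\qquad\delta_k=\log(x_{k-1}/x_k),$$
$$e_k=\mathbf1-x_{k+1}/y_k=\gamma s_{k+1}x_{k+1}.$$
Since $\hat s\in Q$, convexity lets us write
$$\phi_k:=\gamma\big(\Phi(x_k)-\Phi(x_\star)\big)=\gamma\langle\hat s,x_k\rangle+\Gamma_k,\qquad\Gamma_k\ge0.$$
We denote the Bregman divergence of a function $f$ by $D_f$.

**Step 1: dissipation.** The subgradient inequality gives $\gamma\Phi(x_{k+1})\le\gamma\Phi(y_k)-\Delta_k$, where
$$\Delta_k=D_\psi(y_k,x_{k+1})+D_{\psi-\gamma F}(x_{k+1},y_k)\ge D_\psi(y_k,x_{k+1}).$$
By convexity of $\Phi$, the nonnegative numbers $L_k=\phi_k+c\phi_{k-1}$ satisfy $L_{k+1}\le L_k-\Delta_k$. Hence $\sum\|e_k\|^2<\infty$, and $\delta_k\to0$ by Lemma A.1.

The identity $-\log(1-e_k)=\delta_{k+1}+\log(1-c+c\exp\delta_k)$ now gives
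$$e_k=\delta_{k+1}+c\delta_k+O(\|\delta_k\|^2+\|\delta_{k+1}\|^2),\qquad\sum_k\|\delta_k\|^2<\infty.\tag{D.1}$$
Since $y_{k,I}\to0$, the Hessian bound yields $\gamma D_F(x_{k+1},y_k)\le\frac12\|e_{k,J}\|^2+o(\|e_k\|^2)$. Thus
$$\Delta_k\ge(1-o(1))\big(\|e_{k,I}\|^2+\tfrac12\|e_{k,J}\|^2\big).\tag{D.2}$$
Convexity and Taylor expansion of $t\mapsto1/t$ also give, coordinatewise,
$$\gamma s_{k+1}=w_{k+1}-w_k+R_k,\qquad0\le R_k\le Cu_k\delta_k^2.\tag{D.3}$$
In particular, the series $\sum_ks_{k,J}$ converges.

**Step 2: the rate.** Convexity of $F$ and $G$ gives
$$\phi_{k+1}\le\gamma\langle s_{k+1},x_{k+1}-x_\star\rangle+C\|e_k\|^2.\tag{D.4}$$
The first term on the right equals $\langle e_k,\mathbf1\rangle-\gamma\langle s_{k+1},x_\star\rangle$. The series $\sum_k\delta_{k,J}$ and $\sum_ks_{k,J}$ converge. By (D.1), there is therefore a sequence $\varepsilon_k\to0$ such that
$$\phi_{k+1}\le\ell_{k+1}-\ell_k,\qquad\ell_k:=\sum_{i\in I}(\log u_{k,i}+c\log u_{k-1,i})+\varepsilon_k.\tag{D.5}$$

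Put $V_k=\exp\big(\ell_k/((1+c)N)\big)$, so that $V_k=(1+o(1))\mathsf M(u_{k+1,I})$. The inequality of arithmetic and geometric means gives
$$\phi_{k+1}\ge\gamma N\,\mathsf M(\hat s)/\mathsf M(u_{k+1,I}).$$
Hence
$$V_{k+1}-V_k\ge V_k\log\frac{V_{k+1}}{V_k}\ge\frac{\gamma\mathsf M(\hat s)}{1+c}-o(1),$$
and $\liminf_k\mathsf M\big(w_{k,I}/(\gamma k)\big)\ge\mathsf M(\hat s)$.

We next show that the cluster points of $w_k/(\gamma k)$ lie in $S$. Let $z\in\operatorname{dom}G$. Use the subgradient inequality at $x_k$, lower semicontinuity of $G$, and $\langle s_k,x_k\rangle\to0$. They show that $\limsup_k\langle s_k,z\rangle$ is at most the right-hand side of (2.1).

Taking $z>0$ and summing (D.3) gives $u_k=O(k)$. By (D.1) and Kronecker's lemma, $\sum_{j\le k}R_j=o(k)$. Thus $w_k/(\gamma k)$ differs by $o(1)$ from the average of the multipliers. Its cluster points are nonnegative, vanish on $J$ and satisfy (2.1), so they belong to $S$. They all maximize $\mathsf M$, and therefore equal $\hat s$. This proves (3.1).

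**Step 3: convergence at most times.** By (3.1),
$$\gamma\langle\hat s,x_k\rangle=\frac{(1+c)N+o(1)}k,\tag{D.6}$$
and $\ell_k-(1+c)N\log k$ converges. Summing (D.5) gives $\sum_{k/4\le j\le k}\Gamma_j\to0$. We can thus choose $k_1\in[k/4,k/2]$ with $\Gamma_{k_1}+\Gamma_{k_1-1}=o(1/k)$. With $\bar e_j=(1+c)\mathbf 1_I/j$, we get
$$\sum_{j=k_1}^{k-1}\Delta_j\le L_{k_1}-L_k\le(1+c)^2N\Big(\frac1{k_1}-\frac1k\Big)+o(1/k)=\sum_{j=k_1}^{k-1}\|\bar e_j\|^2+o(1/k).$$

By (D.1) and (3.1), the series $\sum_j(e_j-\bar e_j)$ converges. Summation by parts gives $\sum_{j=k_1}^{k-1}\langle e_j-\bar e_j,\bar e_j\rangle=o(1/k)$. Together with (D.2), this yields
$$\sum_{j=k_1}^{k-1}\|e_j-\bar e_j\|^2=o(1/k).$$
So $b_j:=\|je_j-(1+c)\mathbf1_I\|$ tends to zero in Cesàro mean.

By (D.1), the numbers $a_j:=\|j\delta_j-\mathbf 1_I\|$ satisfy $a_{j+1}\le c'a_j+Cb_j+o(1)$ for some $c'<1$. Hence $a_j$ also tends to zero in Cesàro mean.

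**Step 4: a bound at all times.** Let $m_k=\max\{\|\delta_k\|,\|\delta_{k-1}\|\}$ and $g=\psi-\gamma F$. Monotonicity of $\partial G$ gives
$$\langle\nabla\psi(x_{k+1})-\nabla\psi(x_k),x_{k+1}-x_k\rangle\le\langle\nabla g(y_k)-\nabla g(y_{k-1}),x_{k+1}-x_k\rangle.$$
The left-hand side equals $\sum_i4\sinh^2(\delta_{k+1,i}/2)$, which is at least $\|\delta_{k+1}\|^2$.

On the segment $[y_{k-1},y_k]$ we have $0\preceq\nabla^2g\preceq(1+Cm_k)\operatorname{diag}(x_k)^{-2}$. Moreover, $\|(y_k-y_{k-1})/x_k\|\le m_k+Cm_k^2$. The Cauchy–Schwarz inequality gives
$$\|\delta_{k+1}\|\le(1+Cm_k)(1+C\|\delta_{k+1}\|)\,m_k.$$
Hence $m_{k+1}\le m_k+Cm_k^2$. The run is not eventually constant, so $m_k>0$ and
$$1/m_{k+1}\ge1/m_k-C.$$

Fix a small $\epsilon>0$. By Step 3, there is $j\in[(1-\epsilon)k,k]$ with $jm_j=\sqrt N+o(1)$. Therefore
$$\frac1{km_k}\ge\frac{1-\epsilon}{\sqrt N}-C\epsilon-o(1).$$
Letting $\epsilon\downarrow0$ and using (D.1), we obtain
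$$\limsup_k\|ke_k\|\le(1+c)\sqrt N.\tag{D.7}$$

**Step 5: conclusion.** Since $e_k=O(1/k)$, the right-hand side of (D.4) equals $\langle e_k,\mathbf1_I\rangle+o(1/k)$. By (D.6),
$$\liminf_k\langle ke_k,\mathbf1_I\rangle\ge(1+c)N.$$
Expanding the square and using (D.7) gives $\|ke_k-(1+c)\mathbf1_I\|^2\to0$. Since $s_{k+1}=e_k/(\gamma x_{k+1})$, (3.1) yields $s_k\to\hat s$. ∎

## Appendix E. Proofs of the Local Results

### E.1 Proof of Theorem 4.1

(1) We use [11, Theorem 5.3] in the following form. Let a closed convex $G$ be $C^2$-partly smooth at $x_\star$ relative to $\mathcal M$, and let $v\in\operatorname{ri}\partial G(x_\star)$. If $x_k\to x_\star$, $G(x_k)\to G(x_\star)$ and $\operatorname{dist}(v,\partial G(x_k))\to0$, then $x_k\in\mathcal M$ for large $k$.

Here $v_k\to\hat v$. The subgradient inequality and lower semicontinuity give $G(x_k)\to G(x_\star)$, so the result applies.

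(2) By Lemma A.2, the face $\partial G(x_k)$ eventually contains $\hat v$, and hence contains $\hat D$. This face is exposed by $x_k-x_\star$, so
$$x_k-x_\star\perp\operatorname{par}\partial G(x_k).\tag{E.1}$$

(3) There are finitely many choices of $I$, of $D=\partial G(x_\star)$ and of faces of $D$. We fix such a choice and show that the exceptional vectors $b$ form a null set. The possible points $x_\star$ lie in one affine space with direction $T=(\operatorname{par}D+\mathbb R^I)^\perp$.

Since $S\ne\emptyset$, the vector $b-\nabla F(x_\star)$ lies in the polyhedron $D-\mathbb R^I_+$, which has dimension $n-\dim T$. If (ND) fails, it lies in the relative boundary of this polyhedron. Then $b$ belongs to a locally Lipschitz image of a finite union of polyhedral sets of dimension less than $n$, which is null. This is the usual genericity argument for (ND); compare [8]. For all other $b$, we have $s_k\to\hat s$ and item 2 applies.

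Suppose now that $\partial G(x_k)=D'\supsetneq\hat D$ infinitely often. Put $\Lambda=\operatorname{par}D'\cap\mathbb R^I$. By (E.1), $x_{k,I}\perp\Lambda$ for these $k$.

- If $\alpha<\infty$, then (3.1) gives $\hat s^{-\alpha}\perp\Lambda$. So $\hat s$ lies in a fixed smooth manifold of dimension $N-\dim\Lambda$.
- If $\alpha=\infty$, let $V\ni\hat s$ be the space of vectors in $\mathbb R^I$ that are constant on each level set of $\hat s$. For $w\in V\setminus\{0\}$, the product $\langle w,x_k\rangle$ is dominated by the lowest level on which $w\ne0$, by Theorem 3.1. It is therefore eventually nonzero. Hence $V\cap\Lambda=\{0\}$, and $\hat s$ lies in one of finitely many subspaces of dimension at most $N-\dim\Lambda$.

Since $D'\subset D$,
$$\dim T\le n-\dim(\operatorname{par}D'+\mathbb R^I)=n-\dim D'-N+\dim\Lambda.$$
The triple $(x_\star,\hat v,\hat s)$ thus lies in a finite union of manifolds of dimension at most
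$$\dim T+\dim\hat D+N-\dim\Lambda\le n-\dim D'+\dim\hat D<n.$$
The vector $b=\nabla F(x_\star)+\hat v-\hat s$ is a locally Lipschitz function of this triple, so it lies in a null set. This set does not depend on $\gamma$, $c$ or the run. ∎

### E.2 Proof of Theorem 4.2

Condition (ND) gives $\min_{i\in I}\hat s_i>0$. By Theorem 3.1, $\|x_{k,I}\|^{1/k}\to\rho(\eta_I)<1$, which proves the lower bound.

For large $k$, the vector $x_k-x_\star$ lies in the polyhedral cone $\mathcal N$ normal to $\partial G(x_\star)$ at $\hat v$. We claim that $\mathcal N\cap\mathbb R^J=T$. By (ND), there is $v^\circ\in\operatorname{ri}\partial G(x_\star)$ with $v^\circ_J=\hat v_J$. If $d\in\mathcal N\cap\mathbb R^J$, then $\langle\cdot,d\rangle$ attains its maximum over $\partial G(x_\star)$ at $v^\circ$. It is therefore constant on that set, so $d\in T$. The reverse inclusion is clear.

Hoffman's error bound for linear systems now gives
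$$\operatorname{dist}(x_k-x_\star,T)\le C\|x_{k,I}\|.$$
Let $\mathrm P_T$ be the orthogonal projector onto $T$, and put $r_k=\mathrm P_T(x_k-x_\star)$. Since $v_k\in\partial G(x_\star)$ for large $k$, we have $\mathrm P_Tv_k=\mathrm P_T\hat v=-\mathrm P_T\nabla F(x_\star)$.

Project the iteration onto $T$. Only the coordinates of $\nabla\psi$ in $J$ remain, so we can linearize at $x_\star$:
$$r_{k+1}=(\mathrm{Id}-\gamma H^{-1}H_F)\big((1-c)r_k+cr_{k-1}\big)+o(\|r_k\|+\|r_{k-1}\|)+O(\|x_{k-1,I}\|).$$
The eigenvalues of $\mathrm{Id}-\gamma H^{-1}H_F$ lie in $[0,\eta_T]$. So the companion matrix of this recursion has spectral radius $\rho(\eta_T)<1$.

Fix $\varrho>\rho(\max\{\eta_I,\eta_T\})$, and choose a norm in which the companion matrix has norm less than $\varrho$. The recursion gives $\|r_k\|=O(\varrho^k)$, and the upper bound follows. ∎
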